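# The Price of Efficiency in Best-Arm Identification with Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

In best-arm identification with probes, each measurement returns noisy rewards for a subset of the $K$ arms, chosen from a given family. Wu, György and Szepesvári bounded the number of probes from below by a one-shot cover and from above by a sequential cover, and asked whether the gap is real. We show that it is, and that it conceals a computational barrier. Our benchmark is the least expected cost of an algorithm with error probability $\delta$ on a known list of Gaussian arms placed in random order. An algorithm that makes polynomially many calls to exact fractional covering and maximum-weight oracles can be forced to exceed this benchmark by a factor $\Omega(\log K/(\log\log K+\log(1/\delta)))$. This bound is unconditional. For explicitly listed probes of size at most $d$, beating the same factor with $d$ in place of $K$ is Unique-Games-hard. An efficient algorithm that is given the list matches the first bound when $\delta\le1/\log K$. It matches the second when $\delta\le 1/\log d$ and the gaps are within a factor $d$ of each other.

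## 1. Introduction

Suppose that the best of $K$ options must be found from noisy measurements. A measurement, or *probe*, reports on several options at once, but only certain subsets can be measured together. For example, an operator looking for the slowest link of a network can send test packets along permitted routes, and each packet times every link on its route. The usefulness of a route depends on which links have already been ruled out. Thus the order of the measurements matters, as well as their number.

Wu et al. (2015) introduced this problem and asked how well efficient algorithms can exploit the probes. Their lower bound is the cost of a *one-shot* fractional cover, which gives every arm the samples it needs. Their elimination algorithm pays for a *sequential* cover, in which the surviving arms are covered afresh at each level of accuracy. They left open whether the difference is real, and they tied computational efficiency to that of set multi-cover.

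When every probe is a single arm, the optimal cost is now known up to constants for every Gaussian instance. Aronow et al. (2026) proved the gap-entropy formula conjectured by Chen & Li (2016), with a matching efficient algorithm. For disjoint probes, the minimax cost is known (Chen et al., 2023). For general feedback, convex programs describe the limit $\delta\to0$ (Garivier & Kaufmann, 2016; Jourdan et al., 2021; Russo et al., 2025). At moderate $\delta$ such programs can underestimate what *every* algorithm must pay (Chen et al., 2017; Simchowitz et al., 2017). These results do not separate efficient from unrestricted algorithms. Brukhim et al. (2025) obtain such a separation for bandits by encoding a hard problem in the class of reward functions. Here the rewards are unstructured.

We prove that the instance-wise optimum cannot be approached efficiently with probes, and we determine the loss.

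- **The gap is real.** We construct two probe systems whose one-shot covers agree up to constants, as do their much larger sequential covers. Up to the same confidence factor, the first system requires the sequential cover, while the one-shot cover suffices for the second (Theorem 1).
- **Oracle algorithms cannot tell the two apart.** For $\delta\le1/\log K$, the best worst-case ratio to the optimum with polynomially many oracle calls is $\Theta(1+\log K/\log(1/\delta))$, among algorithms that are given the unordered means (Theorems 1 and 4).
- **Listing the probes does not help.** Under the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the same statement holds for polynomial-time algorithms with the probe size $d$ in place of $K$, for gaps within a factor $d$ of each other (Theorems 4 and 5).

The lower bounds hold for arbitrarily small gaps, where rounding a fractional cover costs almost nothing. They come from the difficulty of ordering the probes, rather than from the hardness of integral set cover. That ordering problem is related to shortest common supersequence (Jiang & Li, 1995).

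Logarithmic losses also occur in scheduling with unknown job sizes (Shmoys et al., 1995; Lindermayr et al., 2025), but there the competitor knows the sizes. Our competitor has no extra information about the rewards. Proofs are in the appendix.

## 2. Preliminaries

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$ and use natural logarithms. The symbols $c,C,m_0$ denote positive universal constants, and $c,C$ may change between occurrences. We write $f\asymp g$ for $cg\le f\le Cg$.

### 2.2. Problem Formulation

A *probe system* is a family $\mathcal P\subset2^{[K]}$ that covers $[K]$. Since observations can be discarded, we take $\mathcal P$ to be closed under subsets. Playing $p\in\mathcal P$ reveals a fresh reward from every arm in $p$. All rewards are independent.

Throughout, $0<\delta\le0.1$. An algorithm is *admissible* if it stops and returns the best arm with probability at least $1-\delta$ in every environment with 1-sub-Gaussian rewards and a unique best arm. Let $N$ be the number of probes it uses.

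A *profile* $\nu$ is a list of $K$ means with a unique maximum, which we normalize to $0$. We assume that all means lie in $[-1,0]$. A *placement* assigns the entries of $\nu$ bijectively to the arms, and the rewards are then Gaussian with variance one. Following Chen & Li (2016), define

$$\mathrm{OPT}(\mathcal P,\nu)=\inf\mathbb E[N],$$

where the placement is uniformly random and the infimum is over admissible algorithms. An algorithm may be tailored to $\nu$, but it must remain correct in every environment.

Let $\Delta_u$ be the gap of a suboptimal arm $u$. Let $\Delta$ and $\Delta_{\max}$ be the smallest and largest gaps. For the best arm, set $\Delta_u=\Delta$.

### 2.3. Set Multi-Cover Problems and Oracles

For $z\in[0,\infty)^K$, the cost of an optimal fractional multi-cover is

$$\mathcal C(z)=\min\Big\{\sum_p s_p:\ s\ge0,\ \sum_{p\ni u}s_p\ge z_u\text{ for all }u\Big\}.$$

For a set $V$, we write $\mathcal C(V)$ for the cost of its indicator vector. The one-shot and sequential covers, averaged over placements, are

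$$H(\mathcal P,\nu)=\mathbb E\,\mathcal C\big((\Delta_u^{-2})_u\big),\qquad S(\mathcal P,\nu)=\mathbb E\int_0^\infty\mathcal C(\{u:\Delta_u^{-2}>t\})\,dt .$$

Theorem 2 of Wu et al. (2015) gives

$$\mathrm{OPT}(\mathcal P,\nu)\ge c\,H(\mathcal P,\nu)\log(1/\delta).\tag{1}$$

Their upper bound is of order $S\log(K/\delta)$, up to iterated logarithms of the gaps and the loss of their covering routine.

An *oracle* for $\mathcal P$ answers two kinds of queries exactly:

1. Given nonnegative weights on the arms, it returns a probe of maximum weight.
2. Given $z$, it returns optimal primal and dual solutions for $\mathcal C(z)$.

An *oracle algorithm* knows $K,\nu,\delta$, learns about $\mathcal P$ only through queries, and plays subsets of returned probes. Its computation is otherwise unlimited. It can test membership in $\mathcal P$ and compute greedy or rounded covers, but it is not given optimal integral covers. It is admissible if it is admissible for every system and every oracle for that system.

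## 3. Finding the Best Arm with an Oracle

### 3.1. A Lower Bound

**Theorem 1.** *Let $m\ge m_0$ be even and $\varepsilon\in(0,1]$. There are a number $K$ with $\log K\asymp m\log(m/\delta)$, a profile $\nu$ with gaps at most $\varepsilon$, a probe system $\mathcal P_0$, and a random probe system $\mathcal P_1\supset\mathcal P_0$, each with an oracle, such that the following hold. Put $H_0=H(\mathcal P_0,\nu)$ and $\lambda=\log\log K+\log(1/\delta)$.*

*(i) For $\mathcal P_0$ and every realization of $\mathcal P_1$, we have $H\asymp H_0$ and $S\asymp mH_0$.*

*(ii) $\mathrm{OPT}(\mathcal P_0,\nu)\asymp mH_0\lambda$, whereas $\mathrm{OPT}(\mathcal P_1,\nu)\le CH_0\lambda$ for every realization.*

*(iii) For every admissible oracle algorithm, there is a realization of $\mathcal P_1$ on which, under a random placement of $\nu$, the expected number of queries is at least $\exp(K^{1/5})/10$ or the expected number of probes is at least $c\,mH_0\lambda$.*

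Note that $m\asymp(\log K)/\lambda$. By (i) and (ii), knowing $K$, $\delta$ and the orders of both covers does not determine the order of the probe complexity.

Part (iii) differs from the familiar $\log K$ cost of a union bound, which all algorithms pay. Here an optimal algorithm avoids the extra factor, and an algorithm with polynomially many queries cannot.

### 3.2. Staged Probe Systems

Both of our lower bounds use the following construction. Fix

$$m=2h,\qquad b=256,\qquad Q=\sum_{k=1}^m b^k,\qquad\theta=\frac1{400b^2}.$$

There are $n$ *bundles*. A *template* $x\in([m]\cup\{\infty\})^n$ assigns a level to each bundle. A *design* is a set of templates in which every bundle receives a finite level at least once, together with an integer $T\ge Q$. We require $w=n/T\ge1$ and the load condition

$$\#\{i:x_i=k\}\le m^2wb^k\qquad\text{for all templates }x\text{ and all }k\in[m].\tag{2}$$

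Consider a sequence $x^1,x^2,\dots$ of templates, with repetitions allowed.

- It *completes* bundle $i$ if $(x_i^t)_t$ has a subsequence consisting of $b$ ones, then $b^2$ twos, and so on, ending with $b^m$ copies of $m$.
- It *advances* bundle $i$ if time can be cut into $h$ consecutive intervals such that the $j$th contains at least $b^j/4$ rounds with $x_i^t\le j+1$.

To turn a design into a probe system, let

$$A=\lceil m^{20}/\delta\rceil,\quad\kappa=\log A,\quad a_k=24A^{m+2-k},\quad a_\infty=0,\quad B=a_1,$$

and assume $w\le B$. Each bundle consists of $B$ arms, so $K=nB$. A set of arms is a probe if, for some template $x$, it contains at most $a_{x_i}$ arms of each bundle $i$.

Let $\gamma_j=\varepsilon b^{-j/2}$. The profile has one entry $0$, and $na_j/24$ entries $-\gamma_j$ for each $j=2,\dots,h+1$. Its remaining entries equal $-\gamma_1$. Finally, let $\rho=\lceil32\kappa/\varepsilon^2\rceil$, so that $32\kappa\le\rho\varepsilon^2\le33\kappa$.

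Call the design *easy* if some sequence of length $T$ completes all but $n/B^3$ bundles. Call it *hard* if every sequence of length at most $\theta hT$ advances fewer than $n/40$ bundles. In the next two lemmas, $m\ge m_0$.

**Lemma 2.** *If the design is easy, then $\mathrm{OPT}\le CT\rho$.*

**Lemma 3.** *If the design is hard, then any algorithm that uses at most $R=\lfloor\theta hT\rho/2\rfloor$ probes finds the best arm of a random placement with probability less than $1/2$. In particular, $\mathrm{OPT}\ge0.4R$.*

A high level allows only a few arms of a bundle to be sampled. Such rounds are wasted unless earlier rounds have revealed which arms deserve them. Lemma 3 turns this into a constraint on every algorithm. For Theorem 1, we hide one well-ordered sequence among many random templates that are equally good for covering but cannot be ordered well.

### 3.3. A Matching Algorithm

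To show that Theorem 1 is tight, we combine multiplicative weights with proportional fairness, a rule used for jobs of unknown size by Im et al. (2014) and Lindermayr et al. (2025). Algorithm 1 is run with doubling budgets. The few arms it keeps are then tested individually, as described in Appendices A.1 and A.5.

**Algorithm 1** FairElimination

> Inputs: budget $G$, number of phases $I$. Set $v_u=1$ for all arms.
>
> In each of the $I$ phases:
>
> 1. Find a distribution on $\mathcal P$ whose coverage probabilities $y_u$ satisfy $\sum_{u\in p}v_u/y_u\le4\sum_uv_u$ for all $p\in\mathcal P$.
> 2. Play $G$ independent draws. Let $s_u$ and $\hat\mu_u$ be the number and the mean of the new observations of $u$.
> 3. Mark $u$ in this phase if $s_u\ge1$ and $\hat\mu_u\le-\Delta/4-3/\sqrt{s_u}$.
> 4. Halve $v_u$ if $u$ was just marked or $s_u\ge64/\Delta^2$.
>
> Keep the arms marked in fewer than $I/4$ phases.

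**Theorem 4.** *Let $d$ bound the probe size and put $D=\min\{K,\,d\Delta_{\max}^2/\Delta^2\}$. Given $\nu$ and $d$, an admissible oracle algorithm achieves*

$$\mathbb E[N]\le C\,H\log(D/\delta)\le C\Big(1+\frac{\log D}{\log(1/\delta)}\Big)\mathrm{OPT}.$$

*On every placement of $\nu$, its expected number of queries is polynomial in $K$ and $\log(1/\delta)$. For listed probes, it runs in polynomial time per probe.*

Now consider systems with at most $K$ arms, and take the largest $m$ that fits in Theorem 1. For $\delta\le1/\log K$, the best worst-case ratio with polynomially many queries is $\Theta(1+\log K/\log(1/\delta))$. For larger $\delta$, our bounds differ by a factor of at most $O(\log\log K)$.

## 4. Explicitly Listed Probes

When the probes are listed, both oracle queries take polynomial time, and an algorithm may also inspect the entire list. The barrier remains.

**Theorem 5.** *Fix an even $m\ge m_0$ and rational $\delta\in(0,0.1]$, $\varepsilon\in(0,1]$. There is a $d$ with $\log d\asymp m\log(m/\delta)$ such that the following problem is Unique-Games-hard under randomized reductions. Given a list of probes of size at most $d$, a profile with gaps in $[\varepsilon/d,\varepsilon]$, and a number $N_0$, distinguish between these cases:*

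*(a) $\mathrm{OPT}\le CN_0$.*

*(b) Every algorithm that uses at most $cmN_0$ probes finds the best arm of a random placement with probability less than $1/2$.*

*Consequently, under the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, there is a universal $c'>0$ such that $\mathrm{OPT}$ cannot be approximated within $c'm$ in polynomial time. Moreover, no admissible algorithm with polynomial time per probe achieves $\mathbb E[N]\le c'm\,\mathrm{OPT}$ on all these inputs.*

Here $m\asymp\log d/(\log\log d+\log(1/\delta))$. These inputs have $D\le d^3$, so Theorem 4 matches the bound when $\delta\le1/\log d$.

The conjecture is due to Khot (2002). A recent preprint (OpenAI, 2026) announces a proof, which would leave $\mathrm{NP}\not\subseteq\mathrm{BPP}$ as the only assumption. We do not rely on it.

## 5. Conclusions

Solving every fractional covering problem exactly is not enough to use probes optimally. The optimum can follow either the one-shot or the sequential cover, and deciding which is hard. Under the assumptions of Theorem 5, the gap-entropy formula therefore has no efficiently computable counterpart for general probes.

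Our constants are large, so the results are asymptotic. For constant $\delta$, we have placed the price of efficiency only between $\log K/\log\log K$ and $\log K$. It also remains to identify natural probe systems for which the price is bounded.

## A. Proofs

Inequalities involving $m$ are asserted for $m\ge m_0$. We use the following standard tail bounds.

- The mean of $s$ rewards deviates from its expectation by at least $t$ in a given direction with probability at most $e^{-st^2/2}$.
- A binomial variable $X$ with mean $\mu$ satisfies $\Pr(X\le\mu/2)\le e^{-\mu/8}$, and $\Pr(X\ge t)\le2^{-t}$ for $t\ge6\mu$.

### A.1. From Filters to Admissible Algorithms

We start with a wrapper that follows the scheme of trials, confirmation and fallback in Aronow et al. (2026).

Call an arm *high* if its mean is at least $-\Delta/4$, where $\Delta$ is taken from the target profile $\nu$. A *filter with error $\beta$* either aborts or outputs a set of arms. In every environment, each fixed high arm must have probability at most $\beta$ of being left out of an output set.

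Put $\beta_r=\delta2^{-r}/8$ and $n_r=\lceil128\Delta^{-2}\log(1/\beta_r)\rceil$. *Attempt* $r=1,2,\dots$ uses fresh samples and proceeds as follows.

1. Run a filter with error $\beta_r$. If it aborts, end the attempt.
2. For $k=1,2,\dots$, while at least two arms remain, sample each of them individually $kn_r$ times. Discard those whose new empirical mean is below $-\Delta/2$.
3. If one arm remains, sample it $n_r$ times. Return it if its empirical mean is at least $-\Delta/8$.

We alternate probes between the sequence of attempts and single-arm successive elimination with error $\delta/2$ (Even-Dar et al., 2002), and return the first answer.

**Lemma 6.** *This algorithm is admissible, and it uses at most twice as many probes as the attempts. On every placement of $\nu$, attempt $r$ fails to return the best arm with probability at most $\Pr(\text{abort})+3\beta_r$. If the filter outputs $V$, steps 2 and 3 use $O((|V|+1)n_r)$ probes in expectation on that placement.*

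*Proof.* Step 2 discards a fixed high arm with probability at most $\sum_k\beta_r^{4k}\le\beta_r$. Step 3 accepts an arm that is not high, or rejects an arm of mean $0$, with probability at most $\beta_r$.

If the best arm is high, a wrong answer requires losing it in step 1 or 2. Otherwise, a wrong answer requires a false acceptance in step 3. So the attempts give a wrong answer with probability at most $2\sum_r\beta_r\le\delta/2$. Together with the fallback, this proves admissibility. The same bounds give the claim about failure.

On a placement of $\nu$, a suboptimal arm survives iteration $k$ with probability at most $\beta_r^{16k}$. While step 2 runs, at least half of the remaining arms are suboptimal. Summing over $k$ bounds the cost. □

### A.2. Proof of Lemma 2

We first record a fact about placements. Suppose that entries of $\nu$ are selected independently of each other and of the placement, and that the expected number selected is at most $na/6$. Any $a$ given entries all fall in a given bundle with probability at most $n^{-a}$. A union bound gives

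$$\Pr(\text{the bundle holds at least }a\text{ selected entries})\le\frac{(a/6)^a}{a!}\le2^{-a}.\tag{3}$$

**The filter.** In attempt $r$, follow the sequence that makes the design easy, repeating each template $r\rho$ times. All arms start active. Each completed bundle runs stages $k=1,\dots,m$ during its subsequence.

If a bundle has more than $a_k$ active arms at the start of stage $k$, it *overflows* and stops. Otherwise, each of its active arms receives $r\rho b^k$ fresh samples. An arm fails the stage, and is deactivated, if their mean is below $-\gamma_{\min(k,h+1)}/2$. The filter outputs all active arms, including those in overflowed or uncompleted bundles. It uses $r\rho T$ probes and never aborts.

A high arm fails a given stage with probability at most $e^{-r\rho\varepsilon^2/32}\le A^{-r}$. So the filter has error at most $mA^{-r}\le\beta_r$.

**The size of the output.** Draw the samples for all stages for each entry before placing the entries. An entry with gap $\gamma_j$ passes a stage $k\ge j$ with probability at most $A^{-4}$. It passes stage $m$ with probability at most $\exp(-4\kappa b^{h-1})\le B^{-3}$.

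For $k\ge2$, the expected number of entries that pass stages $1,\dots,k-1$ is therefore at most

$$1+\sum_{j\ge k}\frac{na_j}{24}+\sum_{j<k}na_jA^{-4(k-j)}\le\frac{na_k}6 .$$

By (3), a bundle overflows with probability at most $m2^{-24A^2}\le B^{-3}$.

Every suboptimal arm in the output has passed stage $m$, or lies in an overflowed or uncompleted bundle. Hence the expected size of the output is at most $1+3K/B^3\le4T/b^m$. Here we used $K=wTB$, $w\le B$ and $b^m\le\min(B,T)$.

Since $n_r=O(r\rho b^{h+1})$, attempt $r$ costs $O(r\rho T)$ on average over placements. On every placement, it is reached with probability at most $2^{1-r}$. Summing over $r$ proves the lemma. □

### A.3. Proof of Lemma 3

The proof uses truncated changes of measure, in the spirit of Simchowitz et al. (2017). Suppose that an algorithm succeeds with probability at least $1/2$. Pad its run to exactly $R$ rounds. Fix for each probe a template that allows it, and let $x^t$ be the template of round $t$. Draw the reward sequence of each arm in advance. Write $u^*$ for the best arm and $i(u)$ for the bundle of arm $u$.

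Let $s_0=0$ and $s_j=\rho(b+\dots+b^j)$. The *$j$th stage* of an arm consists of its observations numbered $s_{j-1}+1,\dots,s_j$. Call $u$ *promoted* if it is observed at least $s_h$ times and, for every $j\le h$, at least half of its $j$th stage takes place in rounds with $x^t_{i(u)}\le j+1$.

For $j\le h$, let $\mathbb E_j$ refer to the experiment in which the best entry is lowered to $-\gamma_{j+1}$. Let $U_j$ be the set of arms that then have this mean, so that

$$|U_j|\ge nAa_{j+2}/24\ge nA.$$

Let $L_j(u)$ be the likelihood ratio of mean $0$ against mean $-\gamma_{j+1}$ for the first $s_j$ rewards of $u$.

Suppose that $F(u)\ge0$ is determined by those $s_j$ rewards, the rewards of the other arms, and the algorithm's randomness. Given the lowered vector of means, $u^*$ is uniform on $U_j$. Hence

$$\mathbb E F(u^*)=\mathbb E_j\Big[\frac1{|U_j|}\sum_{u\in U_j}L_j(u)F(u)\Big].\tag{4}$$

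Under $\mathbb E_j$, given the placement, the ratios $L_j(u)$ for $u\in U_j$ are independent and have mean one. Their second moment is

$$\exp(s_j\gamma_{j+1}^2)\le\exp(66\kappa/b)\le\sqrt A.$$

Put $\Lambda=m^2\sqrt A$. By (4) and Markov's inequality, $\Pr(L_j(u^*)>\Lambda)\le m^{-2}$.

**Step 1: high levels rarely reach the best arm early.** Let $F(u)$ be $\mathbf 1\{L_j(u)\le\Lambda\}$ times the number of the first $s_j$ observations of $u$ that are made in rounds with $x^t_{i(u)}\ge j+2$. By (2) and $R\le mT\rho$, in every run

$$\sum_uF(u)\le R\sum_{k\ge j+2}m^2wb^ka_k\le2m^3n\rho b^{j+2}a_{j+2}.$$

So (4) gives $\mathbb EF(u^*)\le48b^2m^5A^{-1/2}\rho b^j$. Since $\sqrt A\ge m^{10}$, we obtain $\Pr(F(u^*)\ge\rho b^j/2)\le m^{-2}$.

**Step 2: the best arm is often promoted.** Take $j=h$. Let $F(u)$ indicate that $L_h(u)\le\Lambda$ and that $u$ is returned after fewer than $s_h$ observations. Then $\sum_uF(u)\le1$, so $\mathbb EF(u^*)\le\Lambda/|U_h|\le m^{-2}$. Combining the bounds so far,

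$$\Pr(u^*\text{ is promoted})\ge\frac12-\frac{2h+1}{m^2}\ge\frac13 .$$

**Step 3: many bundles contain a promoted arm.** Let $W$ be the set of such bundles, and put

$$Y_i=\frac1{|U_h|}\sum_{u\in U_h:\,i(u)=i}L_h(u).$$

One entry falls in bundle $i$ with probability $1/n$, and two given entries do so with probability at most $1/n^2$. Thus

$$\mathbb E_hY_i^2\le\frac{\sqrt A}{n|U_h|}+\frac1{n^2}\le\frac2{n^2}.$$

Apply (4) to the indicator of promotion and use the Cauchy–Schwarz inequality:

$$\frac13\le\mathbb E_h\sum_{i\in W}Y_i\le\sqrt{\frac{2\,\mathbb E_h|W|}n}.$$

So some run has $|W|\ge n/18$.

**Step 4: rescaling time.** Keep each round of that run independently with probability $1/\rho$. For $i\in W$, the $j$th stage of a promoted arm contains at least $\rho b^j/2$ rounds with $x_i^t\le j+1$. The retained sequence therefore fails to advance $i$ with probability at most $\sum_je^{-b^j/16}\le0.01$.

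The length of the retained sequence exceeds $\theta hT$ with probability at most $1/2$. Hence some sequence of length at most $\theta hT$ advances at least $0.49n/18>n/40$ bundles. This contradicts hardness.

Finally, an admissible algorithm succeeds with probability at least $0.9$, so it must have $\Pr(N>R)\ge0.4$. □

### A.4. Proof of Theorem 1

We need a way to certify hardness. Fix a sequence of templates. For $J=\{k_1<\dots<k_r\}\subset[h+1]$, let $Z_J(i)$ count the tuples $t_1<\dots<t_r$ with $x_i^{t_l}=k_l$ for all $l$. Define

$$\Psi_i=\sum_{J\subset[h+1]}(4b^2)^{|J|}\,Z_J(i)\prod_{k\in J}b^{-k}.$$

**Lemma 7.** *If the sequence advances $i$, then $\Psi_i\ge(b/2)^h$.*

*Proof.* Consider the $j$th interval, and write each level $k\le j+1$ as $k=j+2-g$ with $g\ge1$. Since $\sum_{g\ge1}2^{-g}=1$, some such level occurs at least

$$2^{-g}\,\frac{b^j}4=\frac{b^k(b/2)^g}{4b^2}$$

times in that interval.

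Start with $j=h$, choose such a level, and move to interval $j-g=k-2$. Repeat until the interval index is nonpositive. The chosen levels and intervals both decrease strictly, and the chosen values of $g$ sum to at least $h$. Multiplying the counts shows that the term of $\Psi_i$ indexed by the chosen levels is at least $(b/2)^h$. □

**The system $\mathcal P_0$.** Take $T=2Q$ and $w=B$. Then $K=2QB^2\le B^3$, $\log K\asymp m\kappa$ and $\lambda\asymp\kappa$.

Let $\mathcal D$ be the law of a template with independent coordinates and $\Pr(x_i=k)=b^k/Q$. Draw $M=\lceil\exp(B/m^2)\rceil$ independent templates from $\mathcal D$, and call them *decoys*. Each of the following four properties holds with probability at least $0.99$.

(a) *Every decoy satisfies (2) with $12$ in place of $m^2$.* Each count is binomial with mean $2wb^k$. The failure probability is at most $Mm2^{-12wb}$.

(b) *For all $i$ and $k$, at least a fraction $b^k/T$ of the decoys have $x_i=k$.* The failure probability is at most $nm\exp(-Mb/(8Q))$.

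(c) *Every set of the form $\{x:\sum_if_i(x_i)>t\}$ with $\mathcal D$-measure at least $M^{-1/2}$ contains a decoy.* These sets are halfspaces in the indicator encoding of $x$, so their VC dimension is at most $nm+1$. By the ε-net theorem (Haussler & Welzl, 1987), $O(v\alpha^{-1}\log(1/\alpha))$ samples hit all sets of measure at least $\alpha$ in a class of dimension $v$, with probability $0.99$. Our $M$ suffices for $\alpha=M^{-1/2}$.

(d) *The design is hard.* It suffices to consider sequences of length $\ell=\lfloor\theta hT\rfloor$. Fix a sequence of $\ell$ decoy indices. A tuple that uses one decoy twice contributes nothing to $Z_J(i)$, because the required levels are distinct. Hence

$$\mathbb E\Psi_i\le\sum_J\frac{(4b^2\ell/Q)^{|J|}}{|J|!}\le2^{h+1}e^h .$$

By Lemma 7, each bundle is advanced with probability at most $2(4e/b)^h\le0.01$. The bundles are independent, so Hoeffding's inequality bounds the probability of advancing at least $n/40$ of them by $e^{-cn}$. There are only $M^\ell\le e^{n/m}$ sequences, and a union bound applies.

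Fix decoys satisfying (a)–(d). They define $\mathcal P_0$. Fix any oracle for it.

**The system $\mathcal P_1$.** Let $\omega$ be the word of length $Q$ with $b$ ones, then $b^2$ twos, and so on, indexed cyclically. Draw independent uniform shifts $\sigma_i\in\mathbb Z_Q$. Add the $Q$ *planted* templates

$$y^t_i=\omega_{t+\sigma_i},\qquad t\in\mathbb Z_Q.$$

Each planted template has law $\mathcal D$. Running through them twice completes every bundle, so the enlarged design is easy. We condition on the event that they satisfy (a), which has probability at least $1/2$. The oracle for $\mathcal P_1$ gives the answer of the oracle for $\mathcal P_0$ whenever that answer is valid for $\mathcal P_1$, and any valid answer otherwise.

**Part (i).** For $j\le h+1$, let $V_j=\{u:\Delta_u\le\gamma_j\}$. Let $\mathcal E$ be the event that no bundle contains more than $a_j$ arms of $V_j$, for any $j$. By (3), $\Pr(\mathcal E^c)\le nm2^{-24A^2}\le1/K$.

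On $\mathcal E$, associate with a decoy $x$ the probe containing, in each bundle $i$ with $x_i\le h+1$, the arms with $\Delta_u=\gamma_{x_i}$. Spread mass $T/\varepsilon^2$ uniformly over the decoys. By (b), this covers each arm $u$ at least $\Delta_u^{-2}$ times. On $\mathcal E^c$, singletons cost at most $K\Delta^{-2}\le KT/\varepsilon^2$. Thus $H\le2T/\varepsilon^2$ for both systems.

Conversely, $|V_j|\ge na_j/24$. On $\mathcal E$, property (a) shows that any probe contains at most

$$\sum_k12wb^k\min(a_k,a_j)\le36wb^ja_j$$

arms of $V_j$. So $\mathcal C(V_j)\ge cT/b^j$. This gives $H\ge cT/\varepsilon^2$ and, after summing over $j$, $S\ge chT/\varepsilon^2$. Finally, $S\le(h+1)H$, because there are $h+1$ distinct gaps.

**Part (ii).** We now have $T\rho\asymp H_0\lambda$. Lemma 2 gives the bound for $\mathcal P_1$. Lemma 3 and Theorem 4 give the lower and upper bounds for $\mathcal P_0$.

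**Part (iii).** Fix a query. For a maximum-weight query, let $v$ be the weights and $t$ the optimal value on $\mathcal P_0$. For a covering query, let $v$ be the returned dual solution and $t=1$. In both cases, the answer remains valid for $\mathcal P_1$ if no new probe has $v$-weight above $t$.

Let $f_i(k)$ be the total weight of the $a_k$ heaviest arms in bundle $i$. The set $\{x:\sum_if_i(x_i)>t\}$ contains no decoy. By (c), it contains a planted template with probability at most $2QM^{-1/2}$, where the factor $2$ accounts for the conditioning.

A run on $\mathcal P_0$ is independent of the shifts. Couple it with a run on $\mathcal P_1$ that uses the same placement, rewards and internal randomness, and put $q=\exp(K^{1/5})$. Since $\log M\ge K^{1/3}/m^2$, the runs diverge within $q$ queries with probability at most $2qQM^{-1/2}\le0.01$.

Suppose that, on every realization of $\mathcal P_1$, an admissible algorithm uses at most $q/10$ queries and $R/10$ probes in expectation. Truncate it at $q$ queries and $R$ probes. It then succeeds with probability at least $0.7$ on $\mathcal P_1$, and hence at least $0.69$ on $\mathcal P_0$. This contradicts Lemma 3. Since $R\asymp mH_0\lambda$, part (iii) follows. □

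### A.5. Proof of Theorem 4

**Computing the distribution.** Normalize $\sum_uv_u=1$. Start from the empty probe, with coverage vector $x=0$, and put $\tau=1/(8K)$. Use the oracle to maximize

$$g(p)=\sum_{u\in p}\frac{v_u}{x_u+1/K}.$$

If the maximum $g$ exceeds $2$, replace $x$ by $(1-\tau)x+\tau\mathbf 1_p$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/8$, this increases $\sum_uv_u\log(x_u+1/K)$ by at least

$$\tau(g-1)-\tau^2(Kg+1)\ge5\tau/8.$$

That sum stays in $[-\log K,\log2]$, so the process stops after $O(K\log K)$ queries. Mixing equally with a uniform singleton gives $y_u=(x_u+1/K)/2$, which satisfies step 1.

**The filter.** Fix a placement and let $\Gamma=\mathcal C((\Delta_u^{-2})_u)$. Put $G_0=K\Delta^{-2}/D$. Since $\max(\Delta^{-2},K\Delta_{\max}^{-2}/d)\le\Gamma\le K\Delta^{-2}$, we have $G_0\le\Gamma\le DG_0$.

In attempt $r$, run Algorithm 1 with $G=\lceil2^rG_0\rceil$ and $I=\lceil4\log(40D/\beta_r)\rceil$. Abort if it keeps more than $1+K/D$ arms.

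In any environment, a high arm is marked in a phase with conditional probability at most $e^{-4.5}$. It is marked at least $I/4$ times with probability at most $2^Ie^{-4.5I/4}\le0.65^I\le\beta_r$. So this is a filter with error $\beta_r$.

**Progress.** Summing the inequalities of step 1 over an optimal cover gives

$$\sum_u\frac{v_u\Delta_u^{-2}}{y_u}\le4\Gamma\sum_uv_u.$$

Suppose that $G\ge51200\,\Gamma$. Then the arms with $Gy_u\ge128\Delta_u^{-2}$ carry at least $99\%$ of the weight. Each has $s_u\ge64\Delta_u^{-2}$ except with probability $e^{-16}$.

With that many samples, the weight of the best arm is halved, and a suboptimal arm is marked except with probability $e^{-4.5}$. Each phase therefore multiplies the expected total weight by at most $0.515$. The expected number of arms halved fewer than $I/2$ times is at most $K(0.515\sqrt2)^I\le0.73^IK$.

A suboptimal arm is halved without being marked with conditional probability at most $e^{-4.5}$ per phase. This happens at least $I/4$ times with probability at most $0.65^I$. Hence the expected number of suboptimal arms kept is at most $2K\cdot0.73^I\le K/(20D)$. The filter aborts with probability at most $0.05$.

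**Cost.** By Lemma 6, attempt $r$ costs $O(2^rG_0(r+\log(D/\delta)))$ in expectation. It succeeds with probability at least $0.9$ once $2^rG_0\ge51200\,\Gamma$, which first happens at some $r=O(1+\log D)$.

Summing over attempts gives $O(\Gamma\log(D/\delta))$ expected probes and polynomially many expected queries. Averaging over placements and applying (1) completes the proof. □

### A.6. Proof of Theorem 5

An *ordering instance* is a multiset of $m$-tuples of distinct variables. An ordering of the variables induces a permutation on each tuple. We use the main theorem of Guruswami et al. (2011) in the following form.

> Fix a payoff $\varphi$ from permutations of $[m]$ to $[0,1]$, and fix $\zeta>0$. It is Unique-Games-hard to distinguish instances in which some ordering has average payoff at least $\max\varphi-\zeta$ from instances in which every ordering has average payoff at most $\bar\varphi+\zeta$. Here $\bar\varphi$ is the mean payoff of a uniform permutation.

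Weights on tuples can be removed by rounding, at an arbitrarily small loss. Choose

$$\varphi(\pi)=\frac1{2^mm!}\sum_{J\subset[m]}|J|!\,\mathbf 1\{\pi\text{ is increasing on }J\},\qquad\zeta=\min\Big\{\frac1{m!},\frac{2^{-m}}{200B^3}\Big\}.$$

The identity beats every other permutation by at least $2^{-m}$, and $\bar\varphi=1/m!$. In the first case, some ordering therefore makes all but a fraction $1/(200B^3)$ of the tuples increasing. In the second case, every ordering satisfies

$$\sum_{J\subset[m]}|J|!\,\Pr(\text{a random tuple is increasing on }J)\le2^{m+1}.\tag{5}$$

**The design.** Call each occurrence of a variable in the instance a *letter*, and let $V$ be the number of letters. Templates are indexed by pairs $(e,\tau)$, where $e$ is a letter and $\tau\in\mathbb Z_Q$. Put $T=VQ$ and $\ell=\lfloor\theta hT\rfloor\ge T$. A random bundle is generated as follows.

1. Choose a uniform tuple.
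2. For each $k\in[m]$, independently choose a uniform letter $e_k$ among the occurrences of the tuple's $k$th variable.
3. For each $k$, independently choose a uniform cyclic interval $I_k\subset\mathbb Z_Q$ of length $b^k$.

Template $(e,\tau)$ gives this bundle level $k$ if $e=e_k$ and $\tau\in I_k$. Otherwise it gives level $\infty$. For each letter $e$,

$$\sum_k\Pr(e_k=e)=m/V.\tag{6}$$

Draw $n'=m^2\ell$ independent bundles and put $w'=n'/T\in[m^2,m^3]$. By (6), a template gives level $k$ to at most $mw'b^k$ bundles in expectation. Whenever the actual number exceeds $m^2w'b^k/2$, delete all those bundles.

A bundle takes part in $Q$ such counts, so it is deleted with probability at most $Q2^{-m^2}\le0.001$. With probability at least $0.99$, therefore, $n\ge0.9n'$ bundles remain. They satisfy (2) and $1\le w\le B$.

Every probe has size at most $2m^2wbB\le d$, where $d=B^2$. Each template allows a number of probes bounded in terms of $m$ and $\delta$ alone. The probes can thus be listed in polynomial time. The gaps lie in $[\varepsilon/d,\varepsilon]$. Set $N_0=T\rho$.

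**The first case.** Sort the letters according to the good ordering, and run through all $\tau$ for each letter. This sequence has length $T$ and completes every bundle whose tuple is increasing. By Markov's inequality, with probability at least $0.99$ at most $n'/(2B^3)\le n/B^3$ bundles are not completed. The design is then easy, and Lemma 2 gives (a).

**The second case, for one sequence.** Fix a sequence of $\ell$ template indices, and let $f_e$ be the number of its rounds that use letter $e$. Call a bundle *light* if $\sum_kf_{e_k}\le100m\ell/V$. By (6), a random bundle is light with probability at least $0.99$.

Given the letters of a bundle, choose independently a uniform round using $e_k$ for each $k\in J$. Let $q_J$ be the probability that these rounds increase with $k$, with $q_J=0$ if one of the letters is unused. Averaging over the intervals gives

$$\mathbb E\Big[Z_J\prod_{k\in J}b^{-k}\ \Big|\ e_1,\dots,e_m\Big]=q_J\prod_{k\in J}\frac{f_{e_k}}Q.$$

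For a light bundle and $r=|J|$, the arithmetic–geometric mean inequality bounds the last product by

$$(m/r)^r(100\theta h)^r\le2^m(100\theta h)^r.$$

Now order the variables at random. For each variable independently, choose a uniform letter and then a uniform round using that letter. Sort the variables by these rounds, putting those with unused letters last. Averaging (5) over this ordering gives $\sum_J|J|!\,\mathbb Eq_J\le2^{m+1}$.

Since $400b^2\theta=1$ and $h^r\le r!\,e^h$, we obtain

$$\mathbb E[\Psi\,\mathbf 1\{\text{light}\}]\le2^m\sum_Jh^{|J|}\,\mathbb Eq_J\le2^{2m+1}e^h .$$

By Lemma 7, a bundle is both light and advanced with probability at most $2(32e/b)^h\le0.005$. Call a bundle *exceptional* if it is advanced or is not light. A random bundle is exceptional with probability at most $0.015$.

**The second case, for all sequences.** We bound the number $\Pi$ of subsets of any $2n'$ bundles that can arise as the set of exceptional bundles.

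A sequence is described by its template multiplicities, for which there are at most $4^\ell$ choices, and by $\ell$ distinct real time stamps. The multiplicities determine which bundles are light. The letters of a light bundle are used at most $m^2Q$ times, so at most $m^4Q^2$ comparisons of time stamps determine whether it is advanced.

Any $L\ge\ell$ hyperplanes divide $\mathbb R^\ell$ into at most $(eL/\ell)^\ell$ open cells. Taking $L=2n'm^4Q^2$ gives

$$\Pi\le(8em^6Q^2)^\ell=e^{O(m\ell)}.$$

By the inequality of Vapnik & Chervonenkis (1971), the probability that some empirical frequency deviates from its mean by more than $t$ is at most $4\Pi e^{-n't^2/8}$. For $t=0.005$ and $n'=m^2\ell$, this is below $0.01$.

Outside this event, and when $n\ge0.9n'$, every sequence advances at most $0.02n'<n/40$ bundles. The design is then hard, and Lemma 3 gives (b).

**The consequences.** In case (b), $\mathrm{OPT}\ge0.4\,cmN_0$. So an approximation within $c'm$ distinguishes the cases when $c'$ is small enough.

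Suppose instead that an admissible algorithm has polynomial time per probe and achieves $\mathbb E[N]\le c'm\,\mathrm{OPT}$. Simulate it on a random placement for $cmN_0$ probes, generating the rewards to the polynomially many bits that it reads. For small $c'$, it returns the best arm with probability at least $0.8$ in case (a). In case (b), it does so with probability less than $1/2$. Repeating the simulation distinguishes the cases in randomized polynomial time. □
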